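# A Short Proof That Jumping Water-Filling Maximizes Energy Efficiency

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Zhang, Zhao and Shen showed that jumping water-filling maximizes the energy efficiency (EE) of $K$ parallel Gaussian channels with positive circuit power, under a power budget $P$ and an optional throughput requirement. For fixed $P$, the error is at most $10^{-34}$ after $O(K^2)$ operations. This paper gives a short, self-contained proof, including weighted channels. Optimality follows by dividing one tangent inequality by the consumed power. Convergence follows from one integral identity, which shows that each Newton step at least halves the error. When a closed-form starting point replaces the original bisection stage, $\lceil\log_2\log_2(2+2P/\epsilon)\rceil$ steps give error at most $\epsilon$, whatever the gains, weights and circuit power. As in the original work, real arithmetic and elementary functions are treated as exact operations of unit cost.**

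**Keywords:** Energy efficiency, power allocation, water-filling, fractional programming, Newton's method.

## I. Introduction

A transmitter consumes circuit power however little it radiates, and its throughput grows only logarithmically with radiated power. An energy-efficient design must therefore decide both how much power to spend and how to divide it among the channels.

He, Zhang, Zhao and Shen [1] solved this problem with two algorithms. EE-JWF handles a power budget, and EEE-JWF adds a throughput requirement. Their main theorem [1, Props. 2, 4, 5] states that both return the optimum to machine zero, meaning error at most $10^{-34}$, in $O(K^2)$ operations for a given budget. Their optimality proof obtains a maximizer by compactness, invokes two earlier water-filling algorithms, and differentiates the objective on each step of a water tank. Their convergence proof combines a mean-value induction, a secant estimate and bisection.

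The form of the optimum was known before [1]. The closest work, and the shortest derivation we know, is that of Isheden, Chong, Jorswieck and Fettweis [2]. They obtain water-filling from Dinkelbach's parametric problem [3], and impose power and rate limits by clipping the parameter. Dong and Meng [4] treat per-user rate requirements through the Karush–Kuhn–Tucker (KKT) conditions and quasiconcavity, and locate the optimum by scanning the steps and bisecting.

This paper proves the theorem of [1] from two observations.

1. The inequality $\ln(1+x)\le x$, summed over the channels and divided by the consumed power, compares the proposed solution directly with every competitor. One chain of inequalities gives existence, uniqueness and optimality, whichever constraint is active.
2. The function whose zero is sought has the throughput as its derivative. On each step the throughput is nonnegative, increasing and concave, so Newton's method contracts from every point of that step to the right of the zero.

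No result from [1] or from optimization theory is assumed. A closed-form starting point, used in place of bisection, also improves the iteration bound $36+\lceil P\rceil$ stated in [1]. Remarks 1 and 2 explain two places where the printed formulas of [1] must be read in a particular way for its theorem to hold.

Section II states the problem, and Section III solves it. Section IV adds the throughput requirement and compares the proof with earlier ones. Section V gives an example and the operation count, and Section VI concludes.

## II. Problem Statement

Let $a_i>0$ and $w_i>0$ be the gain and weight of channel $i$, for $1\le i\le K$. Let $s_0>0$ be the circuit power and $P\ge0$ the budget. For an allocation $\mathbf s=(s_1,\dots,s_K)\ge0$, put

$$
R(\mathbf s)=\sum_{i=1}^K w_i\ln(1+a_is_i),\qquad T(\mathbf s)=s_0+\sum_{i=1}^K s_i,\qquad \eta(\mathbf s)=\frac{R(\mathbf s)}{T(\mathbf s)}.
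$$

The first problem is

$$
\max_{\mathbf s\ge0}\ \eta(\mathbf s)\quad\text{subject to}\quad T(\mathbf s)\le s_0+P. \tag{1}
$$

The throughput in [1] is $R/(2\ln2)$, and this constant factor does not affect the maximizer.

### A. The Water Tank

Define the step depths $d_i=1/(a_iw_i)$, ordered so that $d_1\le\dots\le d_K$. Set $d_{K+1}=\infty$ and $W_n=w_1+\dots+w_n$. A water level $\mu\ge d_1$ determines the allocation

$$
s_i(\mu)=w_i\max\{\mu-d_i,0\}.
$$

Write $R(\mu)$, $T(\mu)$ and $\eta(\mu)$ for the values at $\mathbf s(\mu)$. Then $R(d_1)=0$ and $T(d_1)=s_0$. For two levels $\alpha,\mu$ on the same step $[d_n,d_{n+1}]$,

$$
R(\mu)=R(\alpha)+W_n\ln\frac{\mu}{\alpha},\qquad T(\mu)=T(\alpha)+W_n(\mu-\alpha). \tag{2}
$$

Both functions are continuous, strictly increasing and unbounded. In particular, exactly one level $\mu_P$ satisfies $T(\mu_P)=s_0+P$.

The test function of [1], expressed in terms of the level, is

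$$
g(\mu)=\mu R(\mu)-T(\mu)=-s_0+\int_{d_1}^{\mu}R(t)\,dt. \tag{3}
$$

The second equality holds because $g(d_1)=-s_0$ and (2) gives $g'=R$ on each step. Hence $g$ is also continuous and strictly increasing.

## III. Solving the EE Maximization Problem

### A. The Optimum Between Two Levels

For $d_1\le\alpha\le\beta<\infty$, call the minimizer of $|g|$ on $[\alpha,\beta]$ the *balanced level* of that interval. It equals

$$
\begin{cases}
\alpha, & \text{if } g(\alpha)\ge0,\\
\beta, & \text{if } g(\beta)\le0,\\
\text{the zero of } g, & \text{if } g(\alpha)<0<g(\beta).
\end{cases} \tag{4}
$$

**Lemma 1.** (a) For every $\mu\ge d_1$ and $\mathbf s\ge0$,

$$
\mu R(\mathbf s)-T(\mathbf s)\le g(\mu), \tag{5}
$$

with equality only for $\mathbf s=\mathbf s(\mu)$.

(b) If $\mu$ is the balanced level of $[\alpha,\beta]$, then $\mathbf s(\mu)$ is the unique maximizer of $\eta$ among all $\mathbf s\ge0$ with $T(\alpha)\le T(\mathbf s)\le T(\beta)$.

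*Proof.* See Appendix A. □

The interval in (b) may cover any number of steps, so the lemma settles local and global optimality together. Only the last case of (4) needs an iteration.

**Proposition 1.** Let $[\alpha,\beta]\subseteq[d_n,d_{n+1}]$ satisfy $g(\alpha)<0<g(\beta)$, and let $\mu^*$ be the zero of $g$.

(a) For any $\mu_0\in[\mu^*,\beta]$, the Newton iterates

$$
\mu_{k+1}=\mu_k-\frac{g(\mu_k)}{R(\mu_k)} \tag{6}
$$

remain in $[\mu^*,\beta]$. The relative errors $e_k=(\mu_k-\mu^*)/(\mu^*-\alpha)$ satisfy

$$
0\le e_{k+1}\le\frac{e_k^2}{2(1+e_k)}\le\frac{e_k}{2}. \tag{7}
$$

(b) The starting point

$$
\mu_0=\min\left\{\beta,\ \alpha+\frac{3|g(\alpha)|}{2\,[R(\alpha)+W_n\ln(1+v)]}\right\},\qquad v=\sqrt{\frac{|g(\alpha)|}{W_n\alpha}}, \tag{8}
$$

lies in $[\mu^*,\beta]$ and gives $e_k\le2/(2^{2^k}-1)$ for all $k\ge0$.

*Proof.* See Appendix B. □

When $\beta\le\mu_P$, we have $W_n(\beta-\alpha)\le P$ by (2). The allocation error

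$$
\|\mathbf s(\mu_k)-\mathbf s(\mu^*)\|_1=W_n(\mu_k-\mu^*)
$$

is therefore at most $2^{-k}P$, and also at most $e_kP$. Given $\epsilon>0$, it is at most $\epsilon$ after $N_t$ steps, where

$$
N_t=\begin{cases}
\lceil\log_2(1+P/\epsilon)\rceil, & \text{for any start in } [\mu^*,\beta],\\
\lceil\log_2\log_2(2+2P/\epsilon)\rceil, & \text{for the start (8).}
\end{cases} \tag{9}
$$

Part (a), with $\mu_0=\beta$, already suffices for the $O(K^2)$ theorem. Part (b) serves only to sharpen the count.

### B. The Global Optimum

In terms of water levels, the first algorithm of [1] is as follows.

**Algorithm EE-JWF:**

1. Compute $\mu_P$ and set $I=[d_1,\mu_P]$.
2. For each nonempty piece $I\cap[d_n,d_{n+1}]$, record its balanced level (4) as a candidate. In the last case of (4), use $N_t$ steps of (6).
3. Output $\mathbf s(\mu)$ for a candidate $\mu$ with the largest $\eta(\mu)$.

**Proposition 2.** Problem (1) has the unique solution $\mathbf s^*=\mathbf s(\mu^*)$, where $\mu^*$ is the balanced level of $I$. EE-JWF calls the Newton iteration at most once. If there is no call, or if the zero is taken exactly, the output is $\mathbf s^*$. With $N_t$ steps, the output is feasible and within $\epsilon$ of $\mathbf s^*$ in the $\ell_1$ norm.

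*Proof.* Every level in $I$ gives a feasible allocation, and every feasible $\mathbf s$ has $T(\mathbf s)\in T(I)$. Lemma 1(b), applied to $I$, thus gives the first assertion.

The level $\mu^*$ also minimizes $|g|$ on any piece containing it. It is therefore one of the exact candidates, and Step 3 selects it. A Newton call requires the only zero of $g$ to be interior to the piece, which can hold for at most one piece.

The computed zero stays in its piece and has allocation error at most $\epsilon$, by (9). Appendix C checks that Step 3 cannot enlarge this error. □

**Remark 1.** The variable $\triangle s$ of [1] equals $W_n(\mu-\alpha)$. Newton's method is invariant under this affine change, so (6) is iteration (14) of [1]. The initial point used there lies in $[\mu^*,\beta]$ and is covered by Proposition 1(a).

The logarithm in $g$ must be natural, as in the examples of [1], although the default base there is 2. For $K=a_1=w_1=s_0=1$ and $P=10$, the optimal level is $e$, whereas base 2 would give level 2.

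## IV. Extension to a Throughput Requirement

### A. The Extended Problem and Its Solution

Let $B\ge0$ be the required throughput, and put $b=2B\ln2$. The second problem is

$$
\max_{\mathbf s\ge0}\ \eta(\mathbf s)\quad\text{subject to}\quad T(\mathbf s)\le s_0+P,\quad R(\mathbf s)\ge b. \tag{10}
$$

Let $\mu_B$ be the level with $R(\mu_B)=b$. **Algorithm EEE-JWF** is EE-JWF with $I=[\mu_B,\mu_P]$.

**Proposition 3.** Problem (10) is feasible if and only if $\mu_B\le\mu_P$. In that case, every assertion of Proposition 2 holds for (10) and EEE-JWF.

*Proof.* If $\mathbf s$ is feasible, then (5) at $\mu_B$ gives

$$
T(\mathbf s)-T(\mu_B)\ge\mu_B\,[R(\mathbf s)-b]\ge0.
$$

Thus $T(\mu_B)\le T(\mathbf s)\le T(\mu_P)$, so $\mu_B\le\mu_P$ and $T(\mathbf s)\in T(I)$. Conversely, every level in $I$ gives a feasible allocation. These are the only facts about the feasible set used in proving Proposition 2. □

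**Remark 2.** In [1], the restriction to $\mu\ge\mu_B$ is described as raising the low stairs to $\mu_B$. The power and throughput already committed below $\mu_B$ must still be counted in $g$ and $\eta$, as they are here. In the example of Remark 1 with $\mu_B=2$, dropping them would give the test function $\mu\ln(\mu/2)-\mu+1$, which does not vanish at the optimal level $e$.

### B. Comparison with the Dinkelbach Approach

Inequality (5) is the standard Lagrangian bound for water-filling, and its use in Proposition 3 is Everett's sufficiency argument [5]. It says that Dinkelbach's function $\max_{\mathbf s\ge0}\{R(\mathbf s)-qT(\mathbf s)\}$ equals $q\,g(1/q)$ for $0<q\le1/d_1$; compare [1, (41)]. Likewise, (6) reads $\mu_{k+1}=1/\eta(\mu_k)$, which is Dinkelbach's update. Its interpretation as Newton's method is well known [2].

The simplification lies in what has to be proved about these objects.

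*(a) Optimality.* The derivation in [2, Secs. III-A, V-A] has three stages. It passes to the parametric problem, solves that problem by stationarity, and then justifies clipping from the rate–power trade-off curve. Here the two displays of Appendix A verify the clipped solution directly and also prove uniqueness. The KKT and quasiconcavity analysis of [4] is not needed. Nor are the compactness argument and the earlier water-filling theorems used in [1].

*(b) Convergence.* The superlinear convergence quoted in [2] does not by itself give an iteration count. One could obtain a count by expressing the zero through the Lambert $W$ function and using Lóczi's bounds [6]. For the principal branch, those bounds treat three ranges with separate starting values and supporting lemmas. Here the single identity (11) covers all data and all starts in $[\mu^*,\beta]$.

## V. Numerical Example and Complexity Analysis

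**Example 1.** Take $a=(1,\tfrac12)$, unit weights, $s_0=1$ and $P=3$, as in [1, Example 2]. Then $\mu_P=3$, $g(2)\approx-0.6137$ and $g(3)\approx0.5122$. On $[2,3]$, formulas (8) and (6) give

$$
\mu_0\approx2.6798,\qquad \mu_1\approx2.6281,\qquad \mu_2\approx2.6273.
$$

The resulting allocation $(1.6273,\,0.6273)$ agrees with [1]. Adding the requirement $R\ge\ln4$ gives $\mu_B=2\sqrt2$ and $g(\mu_B)>0$. The optimum is then $(2\sqrt2-1,\,2\sqrt2-2)$, with no iteration.

As in [1], each arithmetic operation, comparison and elementary function evaluation counts as one operation. Rounding inside these operations is not modeled.

**Proposition 4.** Let the Newton iteration start at $\beta$ or at (8), with the corresponding $N_t$ from (9). Once the depths are sorted, EE-JWF and EEE-JWF can be carried out in $O(K+N_t)$ operations.

*Proof.* By (2), one pass tabulates all $W_n$, $R(d_n)$ and $T(d_n)$ for $n\le K$. Let $M$ be the last index with $T(d_M)\le s_0+P$, and $m$ the last with $R(d_m)\le b$. Then

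$$
\mu_P=d_M+\frac{s_0+P-T(d_M)}{W_M},\qquad \mu_B=d_m\exp\frac{b-R(d_m)}{W_m}.
$$

With the table, (2) evaluates $R$, $T$, $g$ and $\eta$ on a known step in $O(1)$ operations. There are at most $K$ pieces and $N_t$ Newton steps. Writing the selected allocation costs $O(K)$. □

Sorting adds $O(K\log K)$. If every sum is recomputed and every candidate allocation stored, as in [1], the total is $O(K^2+KN_t)$. For fixed $P$ and $\epsilon=10^{-34}$ this is $O(K^2)$, which completes the proof of the main theorem of [1].

At that tolerance, the start (8) gives $N_t\le7$ for $P\le10^4$ and $N_t\le8$ for $P\le10^{42}$. For every $P$, the inequality $2+2\cdot10^{34}P\le2^{114+\lceil P\rceil}$ gives $N_t\le7+\lceil P\rceil$. This is below the bound $36+\lceil P\rceil$ stated in [1] for gains at most 1.

## VI. Conclusion

Jumping water-filling is optimal because of one tangent inequality, and its Newton stage converges because the throughput is nonnegative, increasing and concave on each step. The same argument covers weights, the power budget and any feasible throughput requirement. With the start (8), the iteration bound depends only on $P/\epsilon$ and grows doubly logarithmically.

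## Appendix A: Proof of Lemma 1

(a) Put $m_i=\max\{\mu,d_i\}$ and $\delta_i=s_i-s_i(\mu)$. Since $1+a_is_i(\mu)=a_iw_im_i$, the inequality $\ln(1+x)\le x$ gives

$$
\mu w_i\ln\frac{1+a_is_i}{1+a_is_i(\mu)}=\mu w_i\ln\Big(1+\frac{\delta_i}{w_im_i}\Big)\le\frac{\mu}{m_i}\,\delta_i\le\delta_i.
$$

The last step holds because either $m_i=\mu$, or else $m_i>\mu$ and $\delta_i=s_i\ge0$. The first inequality is strict unless $\delta_i=0$. Summing over $i$ proves (a).

(b) If $g(\mu)<0$, then $\mu=\beta$ and $T(\mathbf s)\le T(\mu)$. If $g(\mu)>0$, then $\mu=\alpha$ and $T(\mathbf s)\ge T(\mu)$. In both cases, and also when $g(\mu)=0$, dividing (5) by $T(\mathbf s)>0$ yields

$$
\mu\,\eta(\mathbf s)-1\le\frac{g(\mu)}{T(\mathbf s)}\le\frac{g(\mu)}{T(\mu)}=\mu\,\eta(\mu)-1.
$$

The first inequality is strict unless $\mathbf s=\mathbf s(\mu)$. □

## Appendix B: Proof of Proposition 1

(a) Suppose $\mu_k\in[\mu^*,\beta]$. Then $R(\mu_k)>0$, and (3) and (6) give

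$$
\mu_{k+1}-\mu^*=\int_{\mu^*}^{\mu_k}\Big(1-\frac{R(t)}{R(\mu_k)}\Big)\,dt. \tag{11}
$$

By (2), $R$ is nonnegative, increasing and concave on $[\alpha,\beta]$. Hence

$$
\frac{t-\alpha}{\mu_k-\alpha}\le\frac{R(t)}{R(\mu_k)}\le1\qquad(\alpha\le t\le\mu_k).
$$

Inserting this in (11) gives

$$
0\le\mu_{k+1}-\mu^*\le\frac{(\mu_k-\mu^*)^2}{2(\mu_k-\alpha)}.
$$

Division by $\mu^*-\alpha$ gives (7). In particular $\mu_{k+1}\in[\mu^*,\mu_k]$, so the argument applies for all $k$.

(b) The map $x\mapsto x^2/(2+2x)$ in (7) is the classical error map of Heron's square-root iteration. It increases on $[0,\infty)$ and sends $2/(q-1)$ to $2/(q^2-1)$ for $q>1$. It therefore suffices to show $0\le e_0\le2$.

For $x\ge0$, define

$$
r(x)=\frac{R(\alpha)}{W_n}+\ln(1+x),\qquad H(x)=\int_0^x r(t)\,dt=x\,r(x)-x+\ln(1+x).
$$

Put $u=\mu^*/\alpha-1$ and $u_0=3v^2/(2r(v))$. By (2) and (3), $g(\mu^*)=0$ means $H(u)=v^2$. Also, (8) reads $\mu_0=\min\{\beta,\alpha(1+u_0)\}$. So it is enough to prove $u\le u_0\le3u$.

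The convex function $H$ lies above its tangent at $v$, and $\ln(1+v)\ge v-v^2/2$. Thus

$$
v^2=H(u)\ge H(v)+(u-v)\,r(v)\ge u\,r(v)-v^2/2,
$$

which is $u\le u_0$.

Next, integrating $r(t)\ge\ln\sqrt{1+t}\ge1-1/\sqrt{1+t}$ over $[0,u]$ gives $v^2\ge(\sqrt{1+u}-1)^2$. Hence $1+u\le(1+v)^2$, and so $r(u)\le2r(v)$. It follows that

$$
v^2=H(u)\le u\,r(u)\le2u\,r(v),
$$

which is $u_0\le3u$. □

When $R(\alpha)=0$, $H$ is Bennett's function. Related elementary bounds on its inverse appear in [7].

## Appendix C: Selection with an Approximate Zero

This check is unnecessary if the Newton candidate is returned at once, or if the computed zero is regarded as exact, as in [1].

Let $\hat\mu\in[\mu^*,\beta]$ be the computed zero on the piece $[\alpha,\beta]\subseteq[d_n,d_{n+1}]$. Applying Lemma 1(b) to intervals on either side of $\mu^*$ shows that $\eta(\mu)$ increases strictly up to $\mu^*$ and decreases strictly afterwards. If any candidate lies below $\alpha$, then $\alpha$ is itself a candidate, from the preceding piece. Step 3 therefore selects either $\hat\mu$ or $\alpha$.

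Suppose it selects $\alpha$. Write $\alpha=\mu^*(1-x)$ and $\hat\mu=\mu^*(1+y)$, and let $\phi(z)=z-\ln(1+z)\ge0$. By (2) and $g(\mu^*)=0$,

$$
1-\mu^*\eta(\mu)=\frac{W_n\mu^*\,\phi(\mu/\mu^*-1)}{T(\mu)}\qquad(\alpha\le\mu\le\beta).
$$

Since $\eta(\alpha)\ge\eta(\hat\mu)$ and $T(\alpha)\le T(\hat\mu)$, we obtain

$$
x^2/2\le\phi(-x)\le\phi(y)\le y^2/2.
$$

Thus $W_n(\mu^*-\alpha)\le W_n(\hat\mu-\mu^*)\le\epsilon$. □
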